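# Optimization over ideal clutters in randomized quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Lovász and Schrijver gave a polynomial algorithm for stable sets in perfect graphs, and asked whether there is one for the blocking counterpart, the class of all ideal clutters. Suppose that an ideal clutter on $n$ elements is given by an oracle which tells whether a set contains a member. We find a member of minimum weight, and a fractional packing proving its optimality, in expected time $n^{O(\log n)}$ times a polynomial in the length of the weights. The algorithm is randomized and never errs. It rests on two results. For ideal clutters, one face in a complete flag of faces can be exchanged in polynomial time. For any cone with short integral extreme rays and facet normals, quasi-polynomially many such exchanges suffice in expectation to optimize. Whether polynomial time is possible remains open.

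## 0. Introduction

Given a clutter $\mathcal E$ on $V=\{1,\dots,n\}$ and non-negative weights $w$, consider the problem

$$\min\{w(A)\mid A\in\mathcal E\}.\tag{1}$$

The *blocker* $\mathcal B$ of $\mathcal E$ consists of the minimal sets meeting all members of $\mathcal E$. Any fractional packing of members of $\mathcal B$ within the capacities $w$ gives a lower bound on (1). If the best such bound is exact for every $w$, the clutter is said to have the $\mathbf Q_+$-max flow-min cut property, or to be *ideal*. Paths, $r$–$s$-cuts, branchings, directed cuts, $T$-joins and their blockers are examples.

Grötschel, Lovász and Schrijver [1981, Theorem (4.1)] proved that, for ideal clutters, (1) is polynomially equivalent to the same problem for the blocker. To use this equivalence one must already be able to solve one of the two problems. They asked whether this is necessary, or whether idealness alone makes (1) tractable. The anti-blocking version of the question is answered by their algorithm for perfect graphs. That algorithm depends on stable sets being defined by conditions on pairs of vertices, and an ideal clutter need not have such a description.

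For the question to make sense we must say how $\mathcal E$ is given. We use a *filter oracle*, which tells whether a given set $X\subseteq V$ contains a member (see Seymour [1990]). No algorithm for (1) can avoid this task, since it is the case of (1) with weight 0 on $X$ and 1 elsewhere.

For arbitrary clutters exponentially many queries are needed, as a single member of size $\lfloor n/2\rfloor$ can hide beneath the sets of the next larger size. Ezra, Feldman, Molina and Schlesinger [2026, Theorem 3.14] solve (1) in time polynomial in the number of members, but in the examples above this number can be exponential. Abdi, Cornuéjols, Guenin and Tunçel [2022] showed that *testing* idealness takes exponentially many queries. We know of no published subexponential bound for (1) on all ideal clutters.

We prove that expected time $n^{O(\log n)}$, times a polynomial in the length of $w$, is enough. This falls short of the polynomial bound that was asked for, and the algorithm uses random choices. On the other hand, it uses nothing about the clutter except idealness.

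The method is a form of pivoting. The polyhedra in question are highly degenerate, and neither their vertices nor their facets are known to us. So in place of a basis we keep a complete flag of faces, and in place of a basis exchange we replace one face of the flag. This is a two-dimensional problem, and integrality allows us to solve it with the filter oracle. To steer the pivots we follow a path on which the current face always has about half the full dimension. The path has polynomially many steps, and each step calls for optimization only over that face and over a face of the dual cone. Thus each level of the recursion halves the dimension.

Several ingredients are known.

- The path is followed by complementary pivoting in the manner of Lemke [1965], in the decomposition of space due to Moreau [1962].
- Its length is bounded by the argument with random shifts and wide cones that Dadush and Hähnle [2016] used for the shadow simplex method.
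- Exact answers are obtained by the perceptron argument of Novikoff [1962], followed by fixing a facet with a large multiplier, as in Tardos [1986], Eisenbrand and Vempala [2017], and Dadush, Végh and Zambelli [2022].
- The pivot uses the rounding principle behind cutting planes (Chvátal [1973]).

An exponent $O(\log n)$ also occurs in the linear programs of Yannakakis [1991] for perfect graphs, where it comes from halving the vertex set. What is new here is the pivot by means of a filter oracle, and the recursion on faces of middle dimension.

Chapter 1 states the results. Chapters 2–4 treat general cones and do not mention clutters. Chapter 5 supplies the pivot for ideal clutters, and Chapter 6 gives some consequences.

## 1. Clutters and cones: formulation of the problems and the results

We assume that $n\ge2$, $\mathcal E\ne\emptyset$ and $\emptyset\notin\mathcal E$. We write $\chi_X$ for the incidence vector of $X$, and use idealness in the form

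$$\{z\in\mathbf R^n_+\mid z(A)\ge1\text{ for all }A\in\mathcal E\}=\operatorname{conv}\{\chi_B\mid B\in\mathcal B\}+\mathbf R^n_+.\tag{1}$$

Time is counted in bit operations, and a call to an oracle is one step.

**(1.1) Theorem.** *There is a randomized algorithm which, given a filter oracle for an ideal clutter $\mathcal E$ on $n$ elements and a vector $w\in\mathbf Z^n_+$ of encoding length $\ell$, finds $A\in\mathcal E$, sets $B_1,\dots,B_t\in\mathcal B$ with $t\le n+1$, and rationals $\lambda_i\ge0$ such that*

$$\sum_i\lambda_i\chi_{B_i}\le w,\qquad \sum_i\lambda_i=w(A).\tag{2}$$

*In particular, $A$ has minimum weight. The output is always correct, and the expected running time is $n^{O(\log n)}\ell^{O(1)}$.*

The blocker of an ideal clutter is ideal (Lehman [1979], Fulkerson [1970]). Moreover, $X$ contains a member of $\mathcal B$ iff $V\setminus X$ contains no member of $\mathcal E$. So the roles of $\mathcal E$ and $\mathcal B$ in the output may be interchanged.

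For a cone $K\subseteq\mathbf R^m$, let $K^*=\{z\mid z\cdot x\ge0\text{ for all }x\in K\}$. Let $m\ge2$ and $R\ge1$ be integers. We call $K$ an *$R$-cone* if it is pointed and full-dimensional, and both $K$ and $K^*$ are generated by integral vectors of euclidean norm at most $R$.

A *flag* of $K$ is a chain of faces

$$\{0\}=F_0\subset F_1\subset\dots\subset F_m=K,\qquad\dim F_j=j.$$

We call $F_1$ the *ray* and $F_{m-1}$ the *facet* of the flag. A flag is encoded by $(u_1,\dots,u_m)$, where $u_j$ is the primitive integral vector in $\operatorname{span}F_j$ which is orthogonal to $F_{j-1}$ and non-negative on $F_j$. Exactly two faces lie strictly between $F_{j-1}$ and $F_{j+1}$. We consider the following problems.

(3) *Pivot problem:* given a flag and $1\le j\le m-1$, find the flag obtained by replacing $F_j$ by the other face between $F_{j-1}$ and $F_{j+1}$.

(4) *Validity problem:* given a flag and a rational vector $c$, either assert that $c\in K^*$, or find a flag on whose ray $c$ is negative.

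(5) *Separation problem:* given a flag and a rational vector $y$, either assert that $y\in K$, or find a flag such that $y$ violates the inequality of its facet.

**(1.2) Theorem.** *Suppose we are given $m$, $R$, one flag of an $R$-cone $K\subseteq\mathbf R^m$, and an oracle for the pivot problem of $K$. Then the validity and separation problems, for a vector of encoding length $\ell$, can be solved by a randomized algorithm which never errs, in expected time $(mR)^{O(\log m)}\ell^{O(1)}$.*

Let $e_0,\dots,e_n$ be the unit vectors of $\mathbf R^{n+1}$. With a clutter we associate the cone

$$K(\mathcal E)=\operatorname{cone}\bigl(\{(1,\chi_A)\mid A\in\mathcal E\}\cup\{e_1,\dots,e_n\}\bigr).\tag{6}$$

**(1.3) Theorem.** *If $\mathcal E$ is ideal, then $K(\mathcal E)$ is an $(n+1)$-cone, and its pivot problem can be solved in deterministic polynomial time with a filter oracle for $\mathcal E$.*

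## 2. Sections of a cone

In Chapters 2–4, $K$ is an $R$-cone with a pivot oracle, and

$$W=2mR.$$

Thus $W\ge4R\ge4$. We write $|x|$ for the euclidean norm.

For a face $F$ of $K$, the *conjugate face* $F^\triangle=K^*\cap F^\perp$ spans $F^\perp$. Conjugation is an inclusion-reversing bijection between the faces of $K$ and those of $K^*$. It turns the flag $(u_1,\dots,u_m)$ into the flag $(u_m,\dots,u_1)$ of $K^*$. So we can pivot in $K^*$ as well, and separation for $K$ is validity for $K^*$.

Let $G\subseteq H$ be faces of $K$. Put $L=\operatorname{span}H\cap G^\perp$, and let $P$ be the orthogonal projection onto $L$. We call $C=P(H)$ a *section* of $K$, of *rank* $d=\dim L$. It is the quotient of $H$ by its face $G$. Hence it is pointed, it spans $L$, and its faces are the cones $P(F)$ with $G\subseteq F\subseteq H$. Duals and conjugates for $C$ are always taken within $L$. Note that

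$$x\cdot z=Px\cdot Pz\qquad(x\in\operatorname{span}H,\ z\in G^\perp).\tag{1}$$

**(2.1) Lemma.** *The dual $C^*$ equals $P(G^\triangle)$, the section of $K^*$ given by $H^\triangle\subseteq G^\triangle$. The cones $C$ and $C^*$ have generators of norm at most $R$ such that the product of a generator of $C$ with a generator of $C^*$ is an integer.*

**Proof.** By (1), $P(G^\triangle)\subseteq C^*$. Conversely, a vector $z\in C^*$ is non-negative on $H=K\cap\operatorname{span}H$, so $z=z'+z''$ with $z'\in K^*$ and $z''\in H^\perp$. Then $z'\in G^\triangle$ and $z=Pz'$. Also $\operatorname{span}G^\triangle\cap(H^\triangle)^\perp=L$. For the last assertion, project the short integral generators of $H$ and of $G^\triangle$, and use (1). ∎

From now on a *section* is a section of $K$ or of $K^*$. Faces and duals of sections are again sections.

A section is always given together with a flag of $K$ or $K^*$ through $G$ and $H$. The part of this flag between $G$ and $H$ is a flag of $C$. An algorithm working on $C$ changes only this part, and can pivot in it. So validity and separation make sense for sections. An input vector for the validity problem is first projected onto $L$, which does not change its values on $C$.

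On every extreme ray of a section there is exactly one vector $a$ with $R\le|a|<2R$ that is a primitive integral vector times an integral power of 2. We call it a *ray vector*. It is at least as long as a generator from Lemma (2.1) on the same ray. Hence, for ray vectors $a$ of $C$ and $b$ of $C^*$,

$$a\cdot b=0\quad\text{or}\quad a\cdot b\ge1.\tag{2}$$

The span of a face of $K$ or $K^*$ is spanned by $m$ integral vectors of norm at most $R$, some of which may be zero. So a section has at most

$$\Phi=(2R+1)^{m^2}\tag{3}$$

faces. By Cramer's rule, all flags, all ray vectors and all projections onto the spans of sections have encoding length polynomial in $m$ and $\log R$.

A *centre* of a face $F$ of $C$ is a sum of ray vectors of $F$ that form a basis of $\operatorname{span}F$.

**(2.2) Lemma.** *Let $g$ be a centre of $F$. Then $|g|\le W$, and every ray vector $b$ of $C^*$ is either orthogonal to $F$ or satisfies $b\cdot g\ge1$. Moreover, $g+v\in F$ whenever $v\in\operatorname{span}F$ and $|v|\le1/(2R)$.*

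**Proof.** The first two assertions follow from the definition and (2). They give $b\cdot(g+v)\ge0$ for every ray vector $b$ of $C^*$. So $g+v\in C\cap\operatorname{span}F=F$. ∎

**(2.3) Lemma.** *Given a flag $F_0\subset\dots\subset F_d$ of a section $C$, we can find with $O(d^2)$ pivots ray vectors*

$$a_j\in F_j\setminus F_{j-1},\qquad b_j\in F_{j-1}^\triangle\setminus F_j^\triangle\qquad(j=1,\dots,d).$$

*In particular we obtain centres of all the faces $F_j$ and $F_j^\triangle$.*

**Proof.** Starting from the given flag, pivot at positions $j-1,j-2,\dots,1$. Call the new faces $F'_{j-1},\dots,F'_1$, and put $F'_j=F_j$. All of them lie in $F_j$.

We show by downward induction that none lies in $F_{j-1}$. If $F'_{i+1}\not\subseteq F_{j-1}$, then $F'_{i+1}\cap F_{j-1}$ is a proper face of $F'_{i+1}$ containing its facet $F_i$. So it equals $F_i$, and cannot contain $F'_i$.

Take $a_j$ on the ray $F'_1$. The vectors $b_j$ are found in the same way in $C^*$. ∎

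**(2.4) Lemma.** *Let $C$ be a section, and let $y\in C$ and $y'\in L$ be rational vectors of total length $\sigma$. We can find the last point of $C$ on the segment from $y$ to $y'$. If $y'\notin C$, we can also find a flag whose facet contains this point. This requires separation problems for $C$ whose number and input lengths, like the remaining work, are polynomial in $W$ and $\sigma$.*

**Proof.** Test $y'$, and suppose that $y'\notin C$. Put $y(t)=y+t(y'-y)$. For each ray vector $b$ of $C^*$ with $b\cdot y'<0$, define $t_b$ by $b\cdot y(t_b)=0$. We seek $t^*=\min t_b$. The denominators of the $t_b$ are bounded by a computable number $\Delta$ of polynomial length.

By bisection find $t$ with $t^*<t\le1$ and $t-t^*<\Delta^{-2}$. Separation of $y(t)$ gives a flag whose facet has a normal $b$ with $t^*\le t_b<t$. Therefore $t_b=t^*$. ∎

## 3. A walk along the faces of middle dimension

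If $p\cdot s<0$, then $p\in C$ and $s\in C^*$ cannot both hold. In this chapter we refute one of the two, with no control over which.

(1) *Dilemma problem:* we are given a section $C$ of rank $d\ge3$ and rational vectors $p,s\in L$ with

$$|p|\le W^7,\qquad|s|\le3,\qquad p\cdot s\le-1.$$

Find a flag of $C$ such that either $s$ is negative on its ray, or $p$ violates the inequality of its facet.

**(3.1) Theorem.** *A dilemma problem in which $p$ and $s$ have total length $\sigma$ can be solved by repeating a trial which succeeds with probability at least $1/2$ and otherwise reports failure. A trial calls for validity problems only on sections of rank at most $d/2$. The number of these problems, their input lengths and the remaining work are polynomial in $W$ and $\sigma$.*

The proof takes up the rest of the chapter. Let $\kappa=W^{16}$, and define a symmetric operator on $L$ by

$$N=I-\frac{ss^T}{|s|^2}+\frac{pp^T}{|p\cdot s|}.$$

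It is positive definite, and

$$Ns=-p.\tag{2}$$

Multiplication verifies the formula, familiar from quasi-Newton methods,

$$N^{-1}=\Bigl(I-\frac{sp^T}{p\cdot s}\Bigr)\Bigl(I-\frac{ps^T}{p\cdot s}\Bigr)+\frac{ss^T}{|p\cdot s|}.$$

So $\|N\|\le1+W^{14}\le\kappa$ and $\|N^{-1}\|\le(1+3W^7)^2+9\le\kappa$.

If $q=y-Nz$, then $q^TN^{-1}q=y^TN^{-1}y-2y\cdot z+z^TNz$. Hence

$$|y|,\ |z|\le\kappa\,|y-Nz|\qquad\text{whenever }y,z\in L,\ y\cdot z\le0.\tag{3}$$

Call $(y,z)$ *complementary* if $y\in C$, $z\in C^*$ and $y\cdot z=0$. For two complementary pairs we have $(y-y')\cdot(z-z')\le0$, and so

$$|y-y'|,\ |z-z'|\le\kappa\,|(y-Nz)-(y'-Nz')|.\tag{4}$$

In particular, a complementary pair is determined by $y-Nz$. This is the uniqueness part of Moreau's decomposition.

For faces $E\subseteq F$ of $C$ put

$$\Omega(E,F)=\{y-Nz\mid y\in E,\ z\in F^\triangle\}.$$

By (3), this cone is linearly isomorphic to $E\times F^\triangle$. Its codimension in $L$ is $\dim F-\dim E$. Its faces are the cones $\Omega(E',F')$ with $E'\subseteq E$ and $F'\supseteq F$. We call the full-dimensional cones $\Omega(F,F)$ *cells*.

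**(3.2) Lemma.** *Different cells have disjoint interiors. If $g$ and $h$ are centres of $F$ and $F^\triangle$, then $\Omega(F,F)$ contains the ball in $L$ of radius $1/(2R\kappa)$ about $g-Nh$. Consequently every cell contains a unit ball about a point of norm at most $\kappa^3$.*

**Proof.** An interior point of $\Omega(F,F)$ has its $y$ in the relative interior of $F$, so by (4) it determines $F$.

Every $v\in L$ can be written as $v_1-Nv_2$ with $v_1\in\operatorname{span}F$ and $v_2\in\operatorname{span}F^\triangle$. By (3), $|v_1|,|v_2|\le\kappa|v|$. Lemma (2.2) now gives the ball. Finally, scale by $2R\kappa$ and use $|g-Nh|\le2\kappa W$. ∎

Fix $k=\lfloor d/2\rfloor$. A *wall* is a cone $\Omega(E,F)$ with $\dim E=k$ and $\dim F=k+1$. Here $E$ and $F^\triangle$ both have rank between 1 and $d/2$.

A facet of a wall is called a *ridge*. It has the form $\Omega(E',F)$ with $\dim E'=k-1$, or $\Omega(E,F')$ with $\dim F'=k+2$. Each ridge is therefore a facet of exactly two walls. Given a flag through the three faces involved, a single pivot leads from one wall to the other.

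We shall follow the walls across a two-dimensional surface. First we construct one edge of this surface, crossing the walls just once. Let $F_0\subset\dots\subset F_d$ be the given flag, take $a_j,b_j$ from Lemma (2.3), and put

$$y_0=\sum_{j\le k}a_j,\qquad z_0=\sum_{j\ge k+2}b_j,\qquad g=\sum_ja_j,\qquad h=\sum_jb_j.$$

Define $y(t)$ and $z(t)$ for $-2\le t\le2$ by linear interpolation in the following table.

| $t$ | $-2$ | $-1$ | $0$ | $1$ | $2$ |
|---|---|---|---|---|---|
| $y(t)$ | $0$ | $0$ | $y_0$ | $y_0+a_{k+1}$ | $g$ |
| $z(t)$ | $h$ | $z_0+b_{k+1}$ | $z_0$ | $0$ | $0$ |

Each pair $(y(t),z(t))$ is complementary. Put $\gamma(t)=y(t)-Nz(t)$, so that $|\gamma(t)|\le2\kappa W$. Let

$$\delta=\frac1{8R\kappa},$$

and let $\xi\in L$ satisfy $|\xi|\le\delta$.

**(3.3) Lemma.** *There is exactly one $t_0\in[-2,2]$ for which $\gamma(t_0)+\xi$ lies in a wall. The only wall containing this point is $\Omega_0=\Omega(F_k,F_{k+1})$.*

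**Proof.** Suppose that $\gamma(t)+\xi=y-Nz$ with $y\in E$ and $z\in F^\triangle$, where $\Omega(E,F)$ is a wall. By (4), $|y-y(t)|\le1/(8R)$. So every ray vector $b$ of $E^\triangle$ satisfies $b\cdot y(t)\le1/4$.

If $t\ge-1/2$, then $y(t)-y_0/2\in C$, whence $b\cdot y_0\le1/2$. By Lemma (2.2) all these $b$ are orthogonal to $F_k$. Thus $F_k\subseteq E$, and so $E=F_k$. If $t\ge1/2$, the same argument with $y_0+a_{k+1}$ gives $F_{k+1}\subseteq E$, which is impossible.

Dually, $t\le1/2$ implies $F=F_{k+1}$, and $t\le-1/2$ is impossible. Hence $|t|<1/2$ and the wall is $\Omega_0$.

Let $\Pi$ be the hyperplane of $L$ spanned by $\Omega_0$. The cells of $F_k$ and $F_{k+1}$ have $\Omega_0$ as a common facet, so they lie on opposite sides of $\Pi$. We have

$$\gamma(\tfrac12)=\tfrac12(y_0+a_{k+1}-Nz_0)+\tfrac12y_0.$$

By Lemma (3.2), the ball of radius $2\delta$ about this point lies in the cell of $F_{k+1}$. Likewise, the ball of radius $2\delta$ about $\gamma(-\frac12)$ lies in the cell of $F_k$.

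Since $\gamma(0)\in\Pi$, a linear function defining $\Pi$ is strictly monotone along $\gamma(t)+\xi$ for $|t|\le1/2$, and it changes sign there. Let $t_0$ be its unique zero.

It remains to see that $\gamma(t_0)+\xi\in\Omega_0$. Suppose $t_0\ge0$; the other case is dual. Write $\xi=v_1-Nv_2$ with $v_1\in\operatorname{span}F_{k+1}$, $v_2\in\operatorname{span}F_{k+1}^\triangle$ and $|v_1|,|v_2|\le1/(8R)$. Then

$$\gamma(t_0)+\xi=(y_0+t_0a_{k+1}+v_1)-N\bigl((1-t_0)z_0+v_2\bigr).$$

The second bracket lies in $F_{k+1}^\triangle$ by Lemma (2.2). The first lies in $\operatorname{span}F_k$, because the point is on $\Pi$. Its product with any ray vector of $C^*$ not orthogonal to $F_k$ is at least $1-1/4$. So it lies in $F_k$. ∎

The surface is given by

$$q(t,\lambda)=\gamma(t)+\lambda p+\xi,\qquad(t,\lambda)\in D=[-2,2]\times[0,\kappa^2].\tag{5}$$

The lines $t=-1,0,1$ divide $D$ into four rectangles, on each of which $q$ is affine.

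Call $\xi$ *generic* if, whenever $J$ is one of these rectangles or a side or corner of one,

$$q(J)\cap\operatorname{span}\Omega(E,F)=\emptyset\quad\text{for all }E\subseteq F\text{ with }\dim F-\dim E>\dim J.\tag{6}$$

A *piece* is a pair $(\Omega,J)$, consisting of a wall and one of the four rectangles, for which $J\cap q^{-1}(\Omega)$ is non-empty. We use the same word for this set.

**(3.4) Lemma.** *Let $\xi$ be generic. Then every piece is a segment of positive length. Its ends are its points on the boundary of its rectangle, and its points mapped into a ridge. There is a path of distinct pieces which starts at $(t_0,0)$, passes at each ridge to the other wall and at each inner side to the next rectangle, and stops on the boundary of $D$. If its last wall is $\Omega(E,F)$, then $s$ is negative somewhere on $E$, or $p$ is negative somewhere on $F^\triangle$.*

**Proof.** Let $(\Omega,J)$ be a piece. The set $J\cap q^{-1}(\operatorname{span}\Omega)$ is defined in $J$ by one affine equation, and contains no corner. So it is a chord of $J$ joining interior points of two sides.

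By (6), every point of the piece is mapped into the relative interior of $\Omega$ or of one of its ridges. Also, the ends of the chord are not mapped into the span of any ridge.

If a point is mapped into the relative interior of $\Omega$, the piece contains a neighbourhood of it in the chord. If it is mapped into a ridge, then the image of the chord crosses that ridge transversally within $\operatorname{span}\Omega$, and the piece continues on exactly one side. This proves the first two assertions.

An end mapped into a ridge is also an end of the piece in the same rectangle that belongs to the other wall at that ridge. An end on a side shared by two rectangles is also an end of the piece of the same wall in the other rectangle. These rules pair off all ends except those on the boundary of $D$.

Hence the path from $(t_0,0)$ repeats no piece, and stops at a different unpaired end $(t,\lambda)$. By Lemma (3.3), and since $(t_0,0)$ is not a corner, this end has $\lambda>0$.

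Write $q=q(t,\lambda)=y-Nz$. Here $y$ and $z$ are in the relative interiors of $E$ and $F^\triangle$, so both are non-zero. There are three cases.

If $t=2$, then $g+\xi\in C$ by Lemma (2.2), and

$$0>-z^TNz=z\cdot q=z\cdot(g+\xi)+\lambda\,p\cdot z\ge\lambda\,p\cdot z.$$

If $t=-2$, then $h-N^{-1}\xi\in C^*$ by the same lemma, and by (2)

$$0<y^TN^{-1}y=y^TN^{-1}q=-y\cdot(h-N^{-1}\xi)-\lambda\,s\cdot y\le-\lambda\,s\cdot y.$$

If $\lambda=\kappa^2$, then by (2)

$$s\cdot y+p\cdot z=s\cdot q\le3(2\kappa W+\delta)-\kappa^2<0.$$

In each case $s\cdot y<0$ or $p\cdot z<0$. ∎

We now choose $\xi$ at random. Put

$$\eta=\frac{\delta}{2m^2\kappa^3},\qquad\nu=4\Bigl(\frac{\kappa^3}{\eta}+2\Bigr)^2.$$

Thus $\nu$ is polynomial in $W$. Let $M$ be the least power of 2 exceeding both $144\Phi^2$ and $\delta/\eta$. Divide the cube $Q=[-\delta/m,\delta/m]^m$ into $M^m$ equal subcubes. Let $\xi_0$ be the midpoint of a uniformly chosen subcube, and put $\xi=P\xi_0$. Then $|\xi|\le\delta$, and the length of $\xi$ is polynomial in $W$.

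**(3.5) Lemma.** *With probability at least $1/2$, the vector $\xi$ is generic and there are at most $4(12\nu)^2$ pieces.*

**Proof.** There are at most $36\Phi^2$ conditions (6). By comparing dimensions, failure of any one of them confines $\xi$ to a proper affine subspace of $L$. It thus confines $\xi_0$ to a hyperplane of $\mathbf R^m$, which has probability at most $1/M$. So $\xi$ is generic with probability at least $3/4$.

Regard $\xi_0$ as obtained by rounding a point $\zeta$ uniformly distributed in $Q$. Then $|\zeta-\xi_0|\le\eta$. The surface (5) with $\xi=0$ consists of four parallelograms with sides at most $\kappa^3$. Cover it by at most $\nu$ balls of radius $\eta$ about points of $L$.

If a cell $\Gamma$ meets $q(D)$, then $x+P\zeta$ is within $2\eta$ of $\Gamma$ for one of these points $x$. By Lemma (3.2), $\Gamma$ contains a unit ball about some $v_\Gamma$ with $|v_\Gamma|\le\kappa^3$. Since $\Gamma$ is a convex cone, it follows that

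$$x+\zeta+2\eta v_\Gamma\in\Gamma+L^\perp.\tag{7}$$

The left-hand side of (7) is uniformly distributed in a translate of $Q$ contained in $x+(1+1/m)Q$. For fixed $x$ and $\Gamma$, the probability of (7) is therefore at most

$$\frac{\operatorname{vol}\bigl((\Gamma+L^\perp)\cap(x+(1+1/m)Q)\bigr)}{\operatorname{vol}Q}.$$

The sets $\Gamma+L^\perp$ have disjoint interiors. So the sum of these bounds over all $\Gamma$ is at most $(1+1/m)^m<3$.

Hence $q(D)$ meets fewer than $3\nu$ cells in expectation, and at most $12\nu$ cells with probability at least $3/4$. A wall $\Omega(E,F)$ lies in the cells of both $E$ and $F$, and is determined by these two cells. It gives at most four pieces. ∎

**Proof of Theorem (3.1).** A trial draws $\xi$, computes $t_0$, and follows the path of Lemma (3.4). Throughout, it keeps a flag of $C$ through the faces $E$ and $F$ of the current wall.

To traverse a piece, compute its chord by linear algebra. Along the chord we have $q=y-Nz$, where $y\in\operatorname{span}E$ and $z\in\operatorname{span}F^\triangle$ vary affinely. At the current point, $y\in E$ and $z\in F^\triangle$. Apply Lemma (2.4) to $E$ and to $F^\triangle$, from the current point towards each end of the chord. This determines the piece, and hence its other end.

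If that end is mapped into a ridge, the lemma also gives a flag through the relevant facet of $E$ or of $F^\triangle$. A pivot at position $k$ or $k+1$, respectively, yields the next wall. If the end is on an inner side, we keep the wall and change the rectangle.

At the boundary of $D$ we solve the validity problems for $s$ on $E$ and for $p$ on $F^\triangle$. If $\xi$ is generic, one of them returns a flag as required.

The trial is abandoned if it exceeds $4(12\nu)^2$ pieces, or if an assertion of Lemma (3.4) is seen to fail. So an answer, when given, is correct. By Lemma (3.5), an answer is given with probability at least $1/2$.

All subproblems concern $E$, $F^\triangle$ or their duals, which have rank at most $d/2$. Every current point is the intersection of a chord with a side of its rectangle or with the preimage of the span of a ridge. Its length is therefore polynomial in $W$ and $\sigma$, however many steps came before it. ∎

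## 4. From the dilemma problem to exact optimization

**(4.1) Lemma.** *The validity problem for a section of rank $d$ and a vector $c$ of length $\ell$ reduces to at most $dW^{12}$ dilemma problems on sections of rank at most $d$. Their input lengths are bounded by a polynomial in $W$ that does not depend on $c$. The remaining work is polynomial in $W$ and $\ell$.*

**Proof.** If $c=0$ there is nothing to do. If $d\le2$, at most one pivot exhibits all extreme rays.

Otherwise we describe a round which either finds a flag as required, or finds a flag whose facet contains *every* extreme ray on which $c$ is negative. In the second case we replace $C$ by this facet, project $c$ onto its span, and repeat. There are at most $d$ rounds. Up to scaling, the vector in each round is the projection of the original $c$ onto the span of a section, so its length stays polynomial.

Scale $c$ by a power of 2 so that $1\le|c|<2$. Put $T=W^{12}$, and compute centres $g$ of $C$ and $h$ of $C^*$. By rounding the coordinates of $c$ and projecting onto $L$, find $c'\in L$ with $|c'-c|\le1/(4RWT)$ and of length polynomial in $W$. Let

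$$s=c'+\frac{h}{2WT}.$$

By Lemma (2.2),

$$s-c\in C^*,\qquad|s-c|\le1/T,\qquad\tfrac12\le|s|\le3.\tag{1}$$

Start with $x=0$ and perform the following step $T$ times.

- If $s\cdot x>-1$, replace $x$ by $x-s$.
- Otherwise solve the dilemma problem for $p=x$ and $s$. If it returns a flag on whose ray $s$ is negative, then $c$ is negative there by (1), and we are finished. If not, it gives a ray vector $b$ of $C^*$ with $b\cdot x<0$. Store $b$ with its flag, and replace $x$ by $x+b$.

Each step increases $|x|^2$ by at most $\max\{11,4R^2\}\le W^2$. Thus $|x|\le W^7$ throughout, and all the dilemma problems are admissible. Ray vectors have powers of 2 as denominators, so the length of $x$ is polynomial in $W$.

After $T$ steps we have $x=z-rs$, where $0\le r\le T$ and $z$ is a sum of $T-r$ stored vectors. By Lemma (2.2) and (1),

$$W|z|\ge g\cdot z\ge T-r,\qquad2|z|\ge r-2W^7.$$

Adding these, we get $|z|\ge T/(4W)$.

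By Carathéodory's theorem, carried out by Gaussian elimination, write $z$ as a non-negative combination of at most $d$ stored vectors. One of them, say $b$, has a coefficient

$$\mu\ge\frac{|z|}{2Rd}\ge\frac{T}{4W^2}\ge W^9.$$

Let $a$ be any ray vector of $C$ with $c\cdot a<0$. Then $s\cdot a\le2R/T$ by (1), and so

$$\mu\,b\cdot a\le z\cdot a=x\cdot a+r\,s\cdot a\le2R(W^7+1)\le W^8.$$

Hence $b\cdot a<1$. By (2) of Chapter 2, this means $b\cdot a=0$. So the flag stored with $b$ has the required facet. ∎

**Proof of Theorem (1.2).** Let $\tau(d)$ be the worst expected time needed for a dilemma problem of rank at most $d$ whose input obeys the length bound of Lemma (4.1). Put $\tau(d)=0$ for $d\le2$.

By Theorem (3.1), such a problem takes at most two trials in expectation. Each trial calls for $W^{O(1)}$ validity problems, of rank at most $d/2$ and of length $W^{O(1)}$. Lemma (4.1) reduces these to dilemma problems which again obey the same length bound. Therefore, for an absolute constant $\alpha$,

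$$\tau(d)\le W^\alpha\bigl(1+\tau(\lfloor d/2\rfloor)\bigr).$$

It follows that $\tau(m)=W^{O(\log m)}$. One more application of Lemma (4.1) solves the validity problem for $K$. The separation problem is the validity problem for $K^*$. No step can return a wrong answer. ∎

## 5. Pivoting in ideal clutters

Let $\mathcal E$ be ideal, and put $K=K(\mathcal E)$ and $m=R=n+1$.

**Proof of Theorem (1.3).** The cone $K$ is pointed and full-dimensional. A vector $(z_0,z)$ lies in $K^*$ iff $z\ge0$ and $z(A)\ge-z_0$ for all $A\in\mathcal E$. By (1) of Chapter 1, $K^*$ is therefore generated by

$$(-1,\chi_B)\quad(B\in\mathcal B)\qquad\text{and}\qquad e_0,e_1,\dots,e_n.\tag{1}$$

So $K$ is an $R$-cone.

Suppose that we are to pivot at position $j$ of the flag $(u_1,\dots,u_m)$. Put

$$G=F_{j-1},\qquad U=\operatorname{span}(u_1,\dots,u_{j+1}),\qquad L=\operatorname{span}(u_j,u_{j+1}).$$

Let $P$ be the projection onto the plane $L$, and let $C=P(F_{j+1})$. It is enough to compute the two-dimensional cone $C$. Indeed, the new $u_j$ lies on the extreme ray of $C$ not containing the old one. The new $u_{j+1}$ is the inner normal of that ray in $L$. The other vectors do not change.

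Consider the plane lattice $\Lambda=P(U\cap\mathbf Z^m)$. By Lemma (2.1), $C^*$ is generated by the vectors $Pb$, where $b$ ranges over the vectors (1) that are orthogonal to $G$. For such $b$,

$$Px\cdot Pb=x\cdot b\quad(x\in U),\qquad\text{and so}\qquad v\cdot Pb\in\mathbf Z\quad(v\in\Lambda).\tag{2}$$

The vectors $Pb$ span $L$ and have norm at most $R$. Hence every non-zero vector of $\Lambda$ has norm at least $1/R$.

Compute a basis of $\Lambda$ by Hermite normal forms (Kannan and Bachem [1979]), and reduce it by Lagrange's algorithm. The angle between the two basis vectors is then between $60^\circ$ and $120^\circ$. So a lattice vector of norm at most $R$ has coefficients of absolute value at most $2R^2$. We can therefore list all $v\in\Lambda$ with $|v|\le R$ in polynomial time.

For each listed $v$, consider the explicitly given polytope

$$Q_v=\{x\in U\mid Px=v,\ x_0=1,\ 0\le x_i\le1\ (i\in V)\}.$$

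If it is non-empty, determine by linear programming (Khachiyan [1979]) the set

$$X_v=\{i\in V\mid x_i>0\text{ for some }x\in Q_v\},$$

and submit $X_v$ to the filter oracle. We *accept* $v$ if $Q_v\ne\emptyset$ and $X_v$ contains a member of $\mathcal E$. We claim that

$$C=\operatorname{cone}\bigl(\{v\mid v\text{ accepted}\}\cup\{Pe_i\mid i\in V,\ e_i\in U\}\bigr).\tag{3}$$

The face $F_{j+1}=K\cap U$ is generated by those vectors $(1,\chi_A)$ and $e_i$, $i\in V$, that lie in $U$. If $(1,\chi_A)\in U$, then its projection $v$ is listed, and $(1,\chi_A)\in Q_v$. So $A\subseteq X_v$, and $v$ is accepted. This shows that $C$ is contained in the right-hand side of (3).

For the converse we must show that every accepted $v$ lies in $C$. By averaging, choose $x\in Q_v$ which is positive on all of $X_v$. Let $b$ be one of the vectors (1) orthogonal to $G$.

If $b$ is a unit vector, then $v\cdot Pb=x\cdot b\ge0$. If $b=(-1,\chi_B)$, then $B$ meets the member of $\mathcal E$ contained in $X_v$. Hence

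$$v\cdot Pb=x(B)-1>-1.$$

By (2) the left-hand side is an integer, so it is non-negative. Thus $v\in(C^*)^*=C$, which proves (3). ∎

The member contained in $X_v$ need not belong to the face $F_{j+1}$. Its only role is to make one inequality strict, after which integrality does the rest.

**Proof of Theorem (1.1).** The face $x_0=0$ of $K$ is the orthant generated by $e_1,\dots,e_n$. So $(e_1,\dots,e_n,e_0)$ encodes a flag. By Theorems (1.2) and (1.3), we can solve the validity problem for $K$ within the stated expected time.

The vector $(-\lambda,w)$ lies in $K^*$ iff every member has weight at least $\lambda$. Binary search therefore finds the minimum weight $\lambda^*$. For $\lambda=\lambda^*+1$, the validity algorithm returns an extreme ray on which $(-\lambda,w)$ is negative. Since $w\ge0$, its primitive vector is $(1,\chi_A)$ for a member $A$ of weight $\lambda^*$.

If $\lambda^*=0$, take the empty packing. Otherwise the vector $z$ with $z_i=\min\{1,w_i/\lambda^*\}$ lies in the polytope

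$$\{z\in[0,1]^n\mid z(A)\ge1\text{ for all }A\in\mathcal E\}.$$

By idealness, the vertices of this polytope are incidence vectors of sets containing a member of $\mathcal B$. The minimization just described solves its strong separation problem.

Given such a separation routine, a rational point of a $0,1$-polytope can be written as a convex combination of at most $n+1$ vertices, with polynomially many calls and polynomial further work (Grötschel, Lovász and Schrijver [1988, Theorem (6.5.11)]). Do this for $z$. Shrink each of the resulting sets to a member of $\mathcal B$ with the filter oracle, and multiply the coefficients by $\lambda^*$. This gives (2) of Chapter 1. ∎

## 6. Some consequences, and what remains open

Theorem (1.1) applies to every class of ideal clutters for which the filter question can be decided in polynomial time. Here is an algebraic instance.

**(6.1) Corollary.** *Let $Mx=r$, with $r\ne0$, be a solvable linear system over $GF(2)$ in $n$ unknowns. Suppose that the minimal supports of its solutions form an ideal clutter. Then, for non-negative integral weights of length $\ell$, a solution of minimum weight can be found without error in expected time $n^{O(\log n)}\ell^{O(1)}$, after Gaussian elimination.*

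**Proof.** A set $X$ contains the support of a solution iff $r$ is spanned by the columns indexed by $X$. ∎

This covers all ideal binary clutters, with no appeal to a classification or decomposition of them.

A set $S\subseteq\{0,1\}^n$ is *cube-ideal* if its convex hull is described by $0\le x\le1$ and by inequalities

$$\sum_{i\in I}x_i+\sum_{j\in J}(1-x_j)\ge1$$

with $I$ and $J$ disjoint.

**(6.2) Corollary.** *Let a non-empty cube-ideal set $S$ be given by an oracle which tells whether a subcube meets $S$. Then an integral linear function of length $\ell$ can be minimized over $S$ without error in expected time $n^{O(\log n)}\ell^{O(1)}$.*

**Proof.** The vectors $(x,\mathbf 1-x)$, $x\in S$, are the incidence vectors of a clutter on $2n$ elements. This clutter is ideal iff $S$ is cube-ideal (Abdi, Cornuéjols, Guričanová and Lee [2020]). A filter query for it is either trivially negative or a subcube query. To minimize $c\cdot x$, give the two elements belonging to coordinate $i$ the weights $\max\{c_i,0\}$ and $\max\{-c_i,0\}$. ∎

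Although idealness is hard to test, it need not be taken on trust. The optimality of the output of Theorem (1.1) can be checked with $O(n)$ filter queries. We may therefore run the algorithm on an arbitrary clutter, and stop it at twice its expected time bound. It either produces a verified optimum or gives up, and on an ideal clutter it gives up with probability at most $1/2$.

Randomness enters only through Lemma (3.5), and we do not know how to remove it. The exponent $O(\log n)$ comes only from the recursion in Chapter 4. By Theorem (1.3), a polynomial bound in Theorem (1.2) would settle the question of Grötschel, Lovász and Schrijver in the filter oracle model. That would be a statement about pivot rules for cones with short generators, in which clutters no longer appear.
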